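# Predictive Representations of State from Random Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Sutton and Singh proved that a system with an $n$-state POMDP model has a linear predictive state representation (PSR) with at most $n$ tests, which they find by searching the model. We show that the tests can be drawn without seeing the model. Suppose that there are $k$ action–observation pairs, that the transition matrices are invertible, and that the observation probabilities are positive. Then nearly every set of $n$ sufficiently long tests is a linear PSR. With probability $1-\delta$, at most $n$ prefixes of one random sequence of length $kn^2\ln(n/\delta)$ form a linear PSR, and this length is optimal up to a constant factor for fixed $\delta$. Moreover, a single sequence of polynomial length serves all such POMDPs at once. No bound depends on the numerical values in the model. The same guarantees hold for every finite POMDP if each step of a test is skipped with a fixed probability. Without some such change, a family of tests serving all POMDPs must be exponentially large.

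---

A predictive state representation describes a system by the probabilities that certain experiments, called *tests*, will succeed. The theorem of Littman, Sutton and Singh (2001) says that a linear PSR needs no more tests than the minimal POMDP has states. The optimal number is now understood: it is the rank of the matrix of all predictions (Singh et al., 2004). The remaining difficulty is *which* tests to use. The original construction reads them off the POMDP, although a main purpose of PSRs is to do without one. Finding them by other means is known as the discovery problem (James & Singh, 2004).

The obvious way to avoid the model is to try all short tests. For hidden Markov models this works under a full-rank condition on the observations (Hsu et al., 2012) and for generic parameters (Huang et al., 2016). It can fail on very simple systems. In the *ring* problem there are $n$ states on a circle, and two actions move one step left or right. The observation is a fair coin, except on arrival at one marked state, where it is 1 with probability $3/4$. No test of length at most $(n-3)/2$ distinguishes the two states farthest from the mark. Enumeration by length therefore examines exponentially many tests. Yet a single random walk of about $n^2$ steps is likely to carry every starting state past the mark.

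In this paper we show that random tests succeed in the same way whenever no single step destroys information about the state. This holds although there may be infinitely many belief states and the hidden chain may mix arbitrarily slowly. We also show that a simple change in how tests are carried out gives every POMDP the required property.

The closest earlier results are for deterministic systems. Aleliunas et al. (1979) obtained universal traversal sequences for graphs from random walks, and Rivest and Schapire (1994) used random walks to infer permutation environments. Our theorem is a counterpart of these results for stochastic environments. In control theory, invertibility is known to let one switching sequence, designed for a given system, reach its whole reachable space (Ge et al., 2001). It has also been used to construct persistently exciting inputs (Petreczky & Bako, 2011).

If a test may be a weighted sum of exponentially many ordinary tests, then model-independent choices follow from polynomial identity testing. These may be random (Kiefer et al., 2013) or explicit (Forbes & Shpilka, 2013), and explicit ones of polynomial size were found recently (OpenAI, 2026; Bhardwaj et al., 2026; Lu, 2026). Those constructions do not give individual action–observation sequences. To our knowledge, no family of ordinary tests of polynomial total length was known to suffice for the POMDPs with invertible transitions and positive observation probabilities.

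## 1 Predictive State Representations and Random Tests

An environment has finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. Let $\Sigma=\mathcal A\times\mathcal O$ and $k=|\Sigma|$. Tests and histories are words over $\Sigma$, possibly empty. The prediction $P(x|h)$ is the probability of seeing the observations of $x$ when its actions are taken after a history $h$ of positive probability. Tests $x_1,\dots,x_r$ form a *linear PSR* if every test $x$ has a projection vector $m_x$ with

$$P(x|h)=[P(x_1|h),\dots,P(x_r|h)]\,m_x^T\qquad\text{for all }h. \tag{1}$$

The least possible $r$ is the *rank* $q$ of the environment.

A POMDP model consists of an initial distribution $b_0$, transition matrices $T^a$, and diagonal matrices $O^{a,o}$ of observation probabilities. Put $M_{ao}=T^aO^{a,o}$, write $M_x$ for the product of these matrices along a word $x$, and let $e$ be the column vector of ones. Then $P(h)=b_0M_he$ and $P(x|h)=b_0M_hM_xe/P(h)$.

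We consider three *rules* for carrying out a test. Under each rule, the prediction of $x$ is its probability of success, $b_0M_hG_xe/P(h)$, where $G_x$ is the product of the following matrices.

| Rule | How the step $ao$ is carried out | $G_{ao}$ | All $G_{ao}$ are invertible |
|---|---|---|---|
| ordinary | take $a$ and require $o$ | $M_{ao}$ | if all $T^a$ are invertible and all observation probabilities are positive |
| lenient | take $a$, and require $o$ with probability $1/2$ | $T^a(I+O^{a,o})/2$ | if all $T^a$ are invertible |
| thinned | skip with probability $2/3$; otherwise take $a$ and require $o$ | $(2I+M_{ao})/3$ | always |

The last entry holds because $M_{ao}$ is substochastic. A linear PSR made of lenient or thinned tests must still satisfy Equation 1 for every ordinary test $x$.

A rule is *admissible* for an environment if all $G_{ao}$ are invertible in some finite POMDP model of it. An environment is *nonsingular* if the ordinary rule is admissible. For example, any positive sensor noise gives a nonsingular environment when the actions permute the states, when each action leaves each state unchanged with probability above $1/2$, or when the transitions come from sampling a continuous-time chain.

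A *random test of horizon $t$* is made by tossing $t$ fair coins and appending an independent uniform element of $\Sigma$ for each head. A *random script* of length $L$ is a uniform element of $\Sigma^L$. Neither distribution depends on the environment. Our main result is the following.

**Theorem 1** *Let $k,n\ge2$, $N=kn^2$ and $0<\delta<1$. Consider any environment whose minimal POMDP has at most $n$ states, let $q\le n$ be its rank, and use any admissible rule.*

*(a) There is a $t_0$, depending only on $k$, $n$ and $\delta$, such that $q$ independent random tests of any horizon $t\ge t_0$ form a linear PSR with probability at least $1-\delta$.*

*(b) If $t\ge N\ln n$, then with probability at least $1-\delta$, some $q$ out of $\lceil 2n\ln(n/\delta)\rceil$ independent random tests of horizon $t$ form a linear PSR.*

*(c) If $L\ge N\ln(n/\delta)$, then with probability at least $1-\delta$, some $q$ prefixes of a random script of length $L$ form a linear PSR.*

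*(d) With probability at least $1-N^{-N}$, the prefixes of a random script of length $22N^2\lceil\log_2N\rceil$ include a linear PSR of minimum size for all such environments and admissible rules simultaneously. The same holds for a list of $33nN\lceil\log_2N\rceil$ independent random tests of horizon $\lceil N\ln n\rceil$.*

## 2 Proof of Theorem 1: Constructing a PSR without the POMDP

The proof has four steps. We first restate the problem as one of spanning a vector space. We then bound how long a random product of invertible maps can stay in a subspace, which gives (b) and (c). Next we use positivity to obtain (a). Last, we pass from one environment to all of them and obtain (d).

Fix a model in which the $G_\sigma$ are invertible. Define

$$W=\operatorname{span}\{M_xe : x\in\Sigma^*\},\qquad W_0=\{u\in W: b_0M_hu=0\text{ for all }h\},\qquad V=W/W_0 .$$

Together with $I$, the $G_\sigma$ span the same space of matrices as the $M_\sigma$ do. For the lenient rule this follows from $\sum_oM_{ao}=T^a$ and $\sum_oG_{ao}=(|\mathcal O|+1)T^a/2$. Each $G_\sigma$ therefore maps $W$ and $W_0$ into themselves. Being invertible, it maps them onto themselves, and so acts invertibly on $V$.

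Let $v$ be the class of $e$ in $V$, and call $G_xv$ the *outcome vector* of $x$. The outcome vectors span $V$. A linear relation among predictions holds at all histories exactly when it holds among the corresponding vectors of $V$. Thus $\dim V=q$, and a set of tests is a linear PSR exactly when its outcome vectors span $V$. Any such set contains a linear PSR of $q$ tests. Forming $W/W_0$ in the minimal POMDP shows that $q\le n$.

Call a subspace $U\subseteq V$ *invariant* if $G_\sigma U=U$ for all $\sigma$. An invariant subspace that contains one outcome vector contains $v$, and therefore equals $V$.

Let $g_1,g_2,\dots$ be independent random maps, each chosen to be $I$ with probability $1/2$ and to be $G_\sigma$ with probability $1/(2k)$ for each $\sigma$. A random test of horizon $t$ has outcome vector $g_1\cdots g_tv$. The next three lemmas use only that the $G_\sigma$ are invertible and that the vectors $G_xv$ span $V$.

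A real function $\phi$ on subspaces is *supermodular* if

$$\phi(U)+\phi(U')\le\phi(U\cap U')+\phi(U+U').$$

Our basic tool adapts to subspaces the concave-curve argument of Lovász and Simonovits (1990) for sets of states; see also the evolving sets of Morris and Peres (2005).

**Lemma 1** *Let $\phi$ be supermodular, and let $f$ be concave on $[0,q]$ with $\phi(U)\le f(\dim U)$ for all $U$. If $U$ has dimension $r$ and is not invariant, then*

$$E\,\phi(g_1^{-1}U)\le\Big(1-\frac1k\Big)f(r)+\frac{f(r-1)+f(r+1)}{2k}.$$

**Proof:** The subspaces $U$ and $G_\sigma^{-1}U$ have equal dimension. Their intersection and sum therefore have dimensions $r-d_\sigma$ and $r+d_\sigma$ for some $d_\sigma\ge0$. By supermodularity,

$$E\,\phi(g_1^{-1}U)=\frac1k\sum_\sigma\frac{\phi(U)+\phi(G_\sigma^{-1}U)}2\le\frac1k\sum_\sigma\frac{f(r-d_\sigma)+f(r+d_\sigma)}2 .$$

By concavity, each term on the right is nonincreasing in $d_\sigma$. Since $U$ is not invariant, some $d_\sigma$ is at least 1. □

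We apply Lemma 1 twice. Both applications use the inequalities $\sin z\ge 2z/\pi$ and $1-\cos z\ge4z^2/\pi^2$ for $0\le z\le\pi/2$.

**Lemma 2** *Let $S_t=\operatorname{span}\{g_1\cdots g_jv: 0\le j<t\}$. Every subspace $U$ satisfies*

$$E\operatorname{codim}(U+S_t)\le q\,\sin\Big(\frac{\pi\operatorname{codim}U}{2q}\Big)\Big(1-\frac1{kq^2}\Big)^t. \tag{2}$$

**Proof:** Let $\phi_t(U)$ denote the left side. It is supermodular, by the dimension formula and the inclusion $(U\cap U')+S_t\subseteq(U+S_t)\cap(U'+S_t)$.

Put $f(r)=q\cos(\pi r/2q)$ and $\rho=1-1/(kq^2)$. The function $f$ is concave and decreasing on $[0,q]$. We show by induction on $t$ that $\phi_t(U)\le\rho^tf(\dim U)$. For $t=0$ this is the inequality $q-r\le f(r)$.

For the inductive step, let $U'=U+\operatorname{span}\{v\}$. We have $S_{t+1}=\operatorname{span}\{v\}+g_1S'$, where $S'$ is distributed as $S_t$ and is independent of $g_1$. Hence

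$$\phi_{t+1}(U)=E\,\phi_t(g_1^{-1}U').$$

If $U'=V$, this is zero. Otherwise $U'$ is not invariant, because it contains $v$. Since $f(r-1)+f(r+1)=2f(r)\cos(\pi/2q)$, Lemma 1 gives

$$\phi_{t+1}(U)\le\rho^tf(\dim U')\Big(1-\frac{1-\cos(\pi/2q)}k\Big)\le\rho^{t+1}f(\dim U).\qquad\square$$

To prove (c), generate $g_1,\dots,g_L$ from the script by tossing $L$ coins and reading the next unread letter at each head. Every $g_1\cdots g_jv$ is then the outcome vector of a prefix. By Equation 2 with $U=\{0\}$ and Markov's inequality, the prefixes fail to span $V$ with probability at most $qe^{-L/(kq^2)}\le ne^{-L/N}\le\delta$.

For independent tests, define $\chi_t(U)=\Pr\{g_1\cdots g_tv\in U\}$.

**Lemma 3** *If $t\ge kq^2\ln q$, then $1-\chi_t(U)\ge(\operatorname{codim}U)/(2q)$ for every subspace $U$.*

**Proof:** Outcome vectors are nonzero, which settles the case $q=1$. Let $q\ge2$. For a fixed vector $u$, the indicator of $u\in U$ is supermodular in $U$, so $\chi_t$ is supermodular. Also $\chi_{t+1}(U)=E\,\chi_t(g_1^{-1}U)$. We claim that, with $r=\dim U$,

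$$\chi_t(U)\le\frac rq+\frac q2\Big(1-\frac4{kq^2}\Big)^t\sin\frac{\pi r}q. \tag{3}$$

If $U$ is invariant, then $U=V$ or $\chi_t(U)=0$, so Equation 3 holds for all $t$. Otherwise $1\le r\le q-1$, and we use induction on $t$. The case $t=0$ follows from $\sin(\pi r/q)\ge2/q$. The right side of Equation 3 is concave in $r$. Applying Lemma 1 to it leaves the linear term unchanged and multiplies the sine term by

$$1-\frac{1-\cos(\pi/q)}k\le1-\frac4{kq^2}.$$

This proves the claim.

For $t\ge kq^2\ln q$, the power in Equation 3 is at most $q^{-4}$. Since $\sin(\pi r/q)\le\pi(q-r)/q$, we get

$$1-\chi_t(U)\ge\frac{q-r}q\Big(1-\frac{\pi}{2q^3}\Big)\ge\frac{q-r}{2q}.\qquad\square$$

To prove (b), apply Lemma 3 to the span of the outcome vectors drawn so far. Each new test multiplies the expected codimension of this span by at most $1-1/(2q)$. After $\lceil2n\ln(n/\delta)\rceil$ tests the expected codimension is at most $\delta$, and so is the probability of failure.

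For (a) we must show that $\chi_t(U)$ tends to zero uniformly over proper subspaces. As in Furstenberg's (1963) theory of random matrix products, the possible obstruction is a finite family of subspaces permuted by the matrices. We show that a POMDP has no such obstruction. The *orbit* of $U$ is the set of its images under the group generated by the $G_\sigma$.

**Lemma 4** *A proper subspace with a finite orbit contains no outcome vector.*

**Proof:** Suppose it contains one. Then some member $U$ of its orbit contains $v$. The $G_\sigma$ permute the orbit and generate a finite permutation group $H$. Call a word $y$ *neutral* if $G_y$ gives the identity of $H$. Since $H$ is finite, every word can be extended to a neutral word by at most $|H|$ letters.

Fix a word $x$. Let $Y$ be the set of words $y$ such that $xy$ is neutral and $xy'$ is not neutral for any proper prefix $y'$ of $y$.

In the POMDP, the $G_\sigma$ are nonnegative, and under each rule $\sum_\sigma G_\sigma e=ce$ for a constant $c>0$. For each hidden state $i$, the numbers $c^{-|y|}(G_ye)_i$ are therefore the prefix probabilities of a random infinite word. An invertible nonnegative matrix has no zero row, so $G_\sigma e\ge\eta ce$ for some $\eta>0$ and all $\sigma$. Each letter of the random word thus has conditional probability at least $\eta$, whatever precedes it.

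It follows that the random word almost surely has a prefix in $Y$, and this prefix is unique. As this holds for each $i$,

$$e=\sum_{y\in Y}c^{-|y|}G_ye,\qquad\text{and hence}\qquad G_xv=\sum_{y\in Y}c^{-|y|}G_{xy}v .$$

Each $G_{xy}$ maps $U$ to itself, so every term of the last series lies in the closed set $U$. Thus $G_xv\in U$ for all $x$, contradicting $U\ne V$. □

Infinite orbits are handled by a standard energy estimate for random walks, which we include for completeness.

**Lemma 5** *If $U$ has an infinite orbit and $s\ge1$, then $X_s=(g_1\cdots g_s)^{-1}U$ takes no value with probability greater than $(32k/s)^{1/3}$.*

**Proof:** Let $p_s$ be the distribution of $X_s$ on the orbit, and let $\sigma p_s$ be its image under the permutation induced by $G_\sigma^{-1}$. Then $p_{s+1}$ is the average over $\sigma$ of $(p_s+\sigma p_s)/2$. In particular, $\epsilon_s=\max p_s$ is nonincreasing in $s$. Convexity and the parallelogram law give

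$$\|p_{s+1}\|_2^2\le\|p_s\|_2^2-\frac1{4k}\sum_\sigma\|p_s-\sigma p_s\|_2^2 .$$

List the points of the orbit so that their probabilities are $z_1\ge z_2\ge\cdots$. Because the orbit is infinite, for each $i$ some $\sigma$ moves one of the first $i$ points to a later position than $i$. A move from position $a$ to position $b>a$ contributes $(z_a-z_b)^2\ge\sum_{a\le i<b}(z_i-z_{i+1})^2$ to the sum over $\sigma$.

Take $j=\lfloor2/\epsilon_s\rfloor$, so that $z_{j+1}\le1/(j+1)\le\epsilon_s/2$. Then

$$\sum_\sigma\|p_s-\sigma p_s\|_2^2\ge\sum_{i=1}^j(z_i-z_{i+1})^2\ge\frac{(z_1-z_{j+1})^2}j\ge\frac{\epsilon_s^3}8 .$$

Summing over the first $s$ steps gives $s\epsilon_s^3/(32k)\le\|p_0\|_2^2=1$. □

We can now prove (a). For $0\le r<q$, let $\beta_r(t)$ be the supremum of $\chi_t(U)$ over subspaces of dimension at most $r$. It is nonincreasing in $t$, because $\chi_{t+1}(U)=E\,\chi_t(g_1^{-1}U)$. Also $\beta_0=0$. Set

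$$\epsilon=(\delta/2n)^{2^n},\qquad s=\lceil32k/\epsilon^3\rceil,\qquad t_0=ns .$$

Let $1\le r<q$ and $\dim U\le r$. If the orbit of $U$ is finite, then $\chi_{s+t}(U)=0$ by Lemma 4. Otherwise let $X$ and $X'$ be independent copies of $X_s$, and let $u$ be an independent copy of $g_1\cdots g_tv$. Then $\chi_{s+t}(U)=\Pr\{u\in X\}$. When $X\ne X'$, their intersection has dimension less than $r$. The Cauchy–Schwarz inequality over $u$ and Lemma 5 give

$$\chi_{s+t}(U)^2\le\Pr\{u\in X\cap X'\}\le\Pr\{X=X'\}+\beta_{r-1}(t)\le\epsilon+\beta_{r-1}(t).$$

By induction on $r$, we have $\beta_r(rs)\le2\epsilon^{2^{-r}}$. Hence $\beta_{q-1}(t)\le\delta/n$ for $t\ge t_0$. Each of $q$ independent outcome vectors therefore lies in the span of its predecessors with probability at most $\delta/n$. This proves (a).

For (d), a union bound is not available, since there is a continuum of environments. Following the idea of Heintz and Schnorr (1980), we count algebraic varieties instead. We use Bézout's inequality in the following form (Heintz, 1983). If $Y\subseteq\mathbb C^d$ is an irreducible variety and a polynomial $p$ of degree at most $\Delta$ does not vanish identically on $Y$, then the irreducible components of $Y\cap\{p=0\}$ have dimension less than $\dim Y$, and their degrees sum to at most $\Delta\deg Y$.

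**Lemma 6** *Let $\Theta\subseteq\mathbb C^d$. Let $B_1,\dots,B_m$ be random finite sets of polynomials of degree at most $\Delta$, where $\Delta\ge1$, on a finite probability space. Suppose that for every $j$, every outcome of $B_1,\dots,B_{j-1}$ and every $\theta\in\Theta$, the conditional probability that all of $B_j$ vanishes at $\theta$ is at most $1/4$. Then $B_1\cup\dots\cup B_m$ has a common zero in $\Theta$ with probability at most $(4\Delta)^d2^{-m}$.*

**Proof:** We may assume that $\Theta$ is nonempty. We maintain a finite list of irreducible varieties, each meeting $\Theta$, that covers the common zeros in $\Theta$ of the polynomials seen so far. The initial list consists of $\mathbb C^d$.

Before $B_j$ is revealed, choose a point $\theta_Y\in Y\cap\Theta$ for each listed $Y$. If some $p\in B_j$ has $p(\theta_Y)\ne0$, choose one such $p$ and replace $Y$ by the components of $Y\cap\{p=0\}$ that meet $\Theta$. Otherwise keep $Y$.

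Give $Y$ the weight $(4\Delta)^{\dim Y}\deg Y$. By Bézout's inequality, a replacement multiplies this weight by at most $1/4$. The variety is kept with probability at most $1/4$. So the expected total weight at least halves at each step, starting from $(4\Delta)^d$. A nonempty list has weight at least 1, and Markov's inequality finishes the proof. □

Let $\Theta$ consist of all real tuples $\theta=(\alpha,(G_\sigma),v)$ in which $\alpha$ is $1\times n$, the $G_\sigma$ are invertible $n\times n$ matrices, $v$ is $n\times1$, and $\alpha G_xv\ne0$ for some word $x$. These tuples have $d=kn^2+2n\le2N$ coordinates. Each test $x$ defines a polynomial $p_x(\theta)=\alpha G_xv$ of degree $|x|+2$. Call a set of tests *universal* if its polynomials have no common zero in $\Theta$. Call a script universal if its set of prefixes is.

A universal set spans $V$ for every environment and admissible rule in the theorem. Otherwise some nonzero functional $\alpha$ on $V$ would vanish on all its outcome vectors. Choosing a basis of $V$, padding the $G_\sigma$ with identity blocks, and padding $\alpha$ and $v$ with zeros would give a common zero in $\Theta$.

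Put $m=11N\lceil\log_2N\rceil$. Cut the script in (d), which has length $L=2Nm$, into $m$ blocks of $2N$ letters. If $x$ is the part before block $j$, let $B_j$ consist of the $p_{xy}$ for the prefixes $y$ of that block.

Fix $x$ and $\theta\in\Theta$. The space $V_\theta=\operatorname{span}\{G_yv: y\in\Sigma^*\}$ has dimension at most $n$, and $G_x$ maps it onto itself. So the kernel of $\alpha G_x$ in $V_\theta$ has codimension one. Apply Lemma 2 to this kernel, with the coupling used for (c). It shows that all of $B_j$ vanishes at $\theta$ with probability at most $(\pi/2)\exp(-2)<1/4$.

The degrees are at most $\Delta=L+2$. Since $N\ge8$, we have $\lceil\log_2N\rceil\le N/2$, and so $4\Delta\le44N^3+8\le N^5$. By Lemma 6, the script fails to be universal with probability at most $N^{10N}N^{-11N}=N^{-N}$.

For the list in (d), form $m$ groups of $3n$ tests. By Lemma 3 applied in $V_\theta$, all the polynomials of a group vanish at $\theta$ with probability at most $(1-1/(2n))^{3n}<1/4$. Their degrees are again at most $\Delta$, so the same bound applies. Theorem 1 is now proved.

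Universal scripts have two further consequences for ordinary tests.

**Corollary 1** *Let $w$ be a universal script, with prefixes $x_0,\dots,x_L$, and let $h_i$ be $x_i$ with its action–observation pairs in reverse order. Consider an environment of rank $q\le n$.*

*(i) If it has a POMDP model with invertible transition matrices, then it has a linear PSR of $q$ ordinary tests that all use the action sequence of $w$. No condition on the observations is needed.*

*(ii) If it is nonsingular, then the table $[P(h_ix_j)]$ has rank $q$, and any $q$ independent columns give a linear PSR. The projection vector of a test $x$ is the unique expression of the column $[P(h_ix)]_i$ in terms of these columns.*

**Proof:** For (i), the outcome vectors of the lenient prefixes span $V$. Each is a linear combination of outcome vectors of ordinary tests with the same actions. The identity $e=\sum_oM_{ao}e$ lets us extend these tests to the full action sequence of $w$. Now choose a basis.

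For (ii), let $u\in V$ be nonzero, so that $b_0M_hu\ne0$ for some $h$. Write $u$, the $M_\sigma$ and the functional $b_0$ in a basis of $V$. Universality, applied to $(u^T,(M_\sigma^T),b_0^T)$ padded as before, gives $b_0M_{h_i}u\ne0$ for some $i$. The map $u\mapsto[b_0M_{h_i}u]_i$ is therefore injective on $V$. It sends the outcome vector of $x$ to $[P(h_ix)]_i$, and the claims follow. □

We end by returning to the ring problem, a variant of which shows that (c) cannot be improved. A second example shows why singular environments need a different rule.

**Proposition 1** *(i) There are nonsingular $n$-state environments with $k=2(n-1)$ in which, with probability tending to 1 as $n\to\infty$, the ordinary prefixes of a random script of length at most $kn^2(\ln n)/20$ include no linear PSR.*

*(ii) Let $n\ge3$ and $|\mathcal O|\ge2$. Any set of ordinary tests that includes a linear PSR for every $n$-state POMDP has total length at least $|\mathcal A|^{n-2}$.*

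**Proof:** For (i), use states $0,\dots,n-1$ and the ring's sensor, with the mark at 0. There are $n-1$ actions, and action $i$ exchanges states $i-1$ and $i$. The algebra generated by the $M_\sigma$ contains a transitive group of permutation matrices and the projection onto the marked state. It therefore contains all matrices, and $q=n$. The same argument gives $q=n$ for the ring.

Follow all starting states other than 0 along the script. Let $Z_j$ be the set of positions at time $j$ of those that have not yet visited 0. If $|Z_L|\ge2$, then two fixed coordinates agree in the outcome vectors of all prefixes, so these vectors do not span $V$.

We estimate $Z_L$ by Wilson's (2004) eigenfunction method. Put

$$\psi=\frac{\pi}{2n-1},\qquad\gamma=\frac{2(1-\cos\psi)}{n-1},\qquad\Phi_j=\sum_{z\in Z_j}\sin(\psi z).$$

Since $\sin0=0$ and $\sin(\psi n)=\sin(\psi(n-1))$, we have $E[\Phi_{j+1}\mid Z_j]=(1-\gamma)\Phi_j$. One exchange changes $\Phi_j$ by at most $\psi$. Hence $\operatorname{Var}\Phi_{j+1}\le(1-\gamma)^2\operatorname{Var}\Phi_j+\psi^2$, and so $\operatorname{Var}\Phi_L\le\psi^2/\gamma=O(n)$.

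Also $\Phi_0\ge(n-1)/2$ and $\gamma L\le(\pi^2/40+o(1))\ln n$. Thus $E\,\Phi_L\ge n^{2/3}$ for large $n$. By Chebyshev's inequality, $\Phi_L>1$ with probability tending to 1, and then $|Z_L|\ge2$.

For (ii), use the usual combination lock, with states $0,\dots,n-1$, initial state 0 and combination $a_1\cdots a_{n-1}$. Action $a_{i+1}$ leads from state $i$ to state $i+1$, and all other moves lead to 0. The observation is 1 on arrival at state $n-1$ and is 0 otherwise.

States 0 and 1 are each known with certainty after some history, and their predictions differ. A PSR must therefore contain a test that separates them. The actions of this test drive one of the two states to $n-1$, so they contain $a_2\cdots a_{n-1}$ as a consecutive block. All $|\mathcal A|^{n-2}$ such blocks must occur somewhere in the set. □

## 3 Conclusion

We have shown that the bound of $n$ tests can be met with tests drawn independently of the POMDP. Under an admissible rule, nearly all sufficiently long tests will do, and one fixed script of polynomial length contains a minimum linear PSR for every environment of a given size. The tests are ordinary ones for nonsingular environments and thinned ones in general. The price is length: the model-based construction uses tests of at most $n$ steps, and ours are longer. Three questions remain.

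**Learnability.** Corollary 1 solves the discovery problem for nonsingular environments from a fixed, polynomially large table of exact probabilities. It gives no lower bound on the nonzero singular values of that table, and hence no bound on the amount of data needed to estimate it.

**Exactly $n$ random tests.** The horizon we obtain in Theorem 1(a) is doubly exponential in $n$. Part (b) reaches a polynomial horizon by drawing a logarithmic factor more tests. We do not know whether a polynomial horizon suffices in (a).

**Explicit scripts.** A random script of length $O(k^2n^4\log(kn))$ is universal with overwhelming probability. We have no deterministic polynomial-time construction of one, and we do not know the least possible length.

## References

Aleliunas, R., Karp, R. M., Lipton, R. J., Lovász, L., & Rackoff, C. (1979). Random walks, universal traversal sequences, and the complexity of maze problems. *Proceedings of the 20th Symposium on Foundations of Computer Science*.

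Bhardwaj, S., Lakhani, F., Mukhopadhyay, P., Saptharishi, R., Shastri, P., & Sinhababu, A. K. (2026). Hitting sets from derivations: Waring rank and noncommutative ABPs. arXiv:2609.34436.

Forbes, M. A., & Shpilka, A. (2013). Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. *Proceedings of the 54th Symposium on Foundations of Computer Science*.

Furstenberg, H. (1963). Noncommuting random products. *Transactions of the American Mathematical Society, 108*, 377–428.

Ge, S. S., Sun, Z., & Lee, T. H. (2001). Reachability and controllability of switched linear discrete-time systems. *IEEE Transactions on Automatic Control, 46*, 1437–1441.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science, 24*, 239–277.

Heintz, J., & Schnorr, C. P. (1980). Testing polynomials which are easy to compute. *Proceedings of the 12th Symposium on Theory of Computing*.

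Hsu, D., Kakade, S. M., & Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences, 78*, 1460–1480.

Huang, Q., Ge, R., Kakade, S., & Dahleh, M. (2016). Minimal realization problems for hidden Markov models. *IEEE Transactions on Signal Processing, 64*. arXiv:1411.3698.

James, M. R., & Singh, S. (2004). Learning and discovery of predictive state representations in dynamical systems with reset. *Proceedings of the 21st International Conference on Machine Learning*.

Kiefer, S., Murawski, A. S., Ouaknine, J., Wachter, B., & Worrell, J. (2013). On the complexity of equivalence and minimisation for Q-weighted automata. *Logical Methods in Computer Science, 9*(1).

Littman, M. L., Sutton, R. S., & Singh, S. (2001). Predictive representations of state. *Advances in Neural Information Processing Systems 14*.

Lovász, L., & Simonovits, M. (1990). The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *Proceedings of the 31st Symposium on Foundations of Computer Science*.

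Lu, Z. (2026). Explicit matrix hitting points for noncommutative algebraic branching programs. arXiv:2610.37677.

Morris, B., & Peres, Y. (2005). Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields, 133*, 245–266.

OpenAI (2026). One rational matrix hitting point for noncommutative formulas. Preprint, github.com/openai/math.

Petreczky, M., & Bako, L. (2011). On the notion of persistence of excitation for linear switched systems. *Proceedings of the 50th IEEE Conference on Decision and Control*.

Rivest, R. L., & Schapire, R. E. (1994). Diversity-based inference of finite automata. *Journal of the ACM, 41*, 555–589.

Singh, S., James, M. R., & Rudary, M. R. (2004). Predictive state representations: A new theory for modeling dynamical systems. *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*.

Wilson, D. B. (2004). Mixing times of lozenge tiling and card shuffling Markov chains. *Annals of Applied Probability, 14*, 274–325.
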